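\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\f}{\bm{f}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{When Is a Cheap Objective as Good as a Free One?
A Product Law for Decoupled Bayesian Optimization
with Independent Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Product Law for Decoupled Objectives}
\institute{}
\maketitle

\begin{abstract}
When objectives can be evaluated separately, cheap evaluations can replace
expensive ones. We determine how far this substitution can go for independent
Gaussian process priors with arbitrary means and kernels, linear utilities and
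a finite search space. Suppose that, for each $m$, regret $\eps$ can be reached
with $N_m\ge1$ expected evaluations of objective $m$ if the other objectives
are known exactly. For two objectives with prior variances at most one, we
construct a policy which is given neither, evaluates the expensive one $N_2$
times and evaluates the cheap one $N_1N_2/\eps$ times. This holds up to
polylogarithmic factors in the expected counts and one unavoidable logarithmic
factor in the regret. In a high-probability version the factor $1/\eps$
disappears. Both results extend to any fixed number of objectives. The exponents
in the first result are optimal, and for two objectives they characterize all
possible trade-offs between the exponents of the two counts. We also show that
the cost-weighted multi-objective knowledge gradient can miss these savings by
a polynomial factor.
\end{abstract}

\section{Introduction}
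Multi-objective Bayesian optimization (BO) is \emph{decoupled} when each
objective has its own simulator or experiment, so that every step selects an
objective as well as a design. Buckingham, Rojas Gonzalez and Branke~\cite{brb}
proposed the cost-weighted multi-objective knowledge gradient (C-MOKG) for this
setting. They proved that it is asymptotically consistent, and their experiments
show clear gains from skipping expensive evaluations. This leaves open how many
expensive evaluations can be skipped, and how many cheap ones must be spent in
exchange.

There is an obvious limit. Suppose that the cheap objective $f_1$ were known
exactly, and that $N_2$ evaluations of the expensive objective $f_2$ were still
needed. Then no decoupled policy can use fewer. The limit can be approached by
first learning $f_1$ everywhere, but the cost of doing so may be exponential in
the input dimension. We would rather pay in terms of $N_1$, the number of
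evaluations of $f_1$ needed when $f_2$ is known. The difficulty is that this is
circular: each objective may be easy only because the other shows where to
look. It is not clear that $N_1$ and $N_2$ say anything about the problem in
which both are unknown.

In this paper we show that the circle can always be broken when the objectives
have independent Gaussian process (GP) priors and the utilities are linear. We
assume no smoothness or stationarity, and allow noisy or exact observations.
The search space is finite, but its size enters only through a logarithm. We
make four contributions.
\begin{enumerate}
\item We prove a product law for the Bayesian regret (Theorem~\ref{thm:mean}).
Up to logarithmic factors in counts and regret, $N_2$ expensive and
$N_1N_2/\eps$ cheap evaluations suffice in expectation. Thus a cheap objective
is as good as a free one once the cost ratio reaches about $N_1/\eps$. The law
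extends to any fixed number of objectives, in any order.
\item We prove a high-probability version with the pure product $N_1N_2$
(Theorem~\ref{thm:prob}). Its overheads are polylogarithmic in $1/\eps$ and
polynomial in the inverse failure probability.
\item We prove a converse (Theorem~\ref{thm:region}). The exponents in the first
law are optimal for every number of objectives. For two objectives, every
trade-off between exponents which the law permits occurs, and the logarithmic
loss in regret is necessary (Proposition~\ref{prop:log}).
\item We give problems on which a cost of $n^{1+o(1)}$ suffices but C-MOKG
needs $n^{1.46-o(1)}$ (Proposition~\ref{prop:kg}).
\end{enumerate}

\paragraph{Related Work}
Other acquisition functions for decoupled objectives are based on
entropy~\cite{pesmo}, hypervolume~\cite{hvkg} or Thompson sampling~\cite{qpots}.
The guarantees we know in this line concern consistency or a single
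step~\cite{brb,hvkg,qpots}. Loka et al.~\cite{loka} treat the limiting case of
a cheap objective which can be queried freely. Paria et al.~\cite{paria} prove
regret bounds for random scalarizations with coupled evaluations. Chawla et
al.~\cite{chawla} give approximation guarantees for an additive Pandora's box
problem, where components are inspected separately and alternatives are
independent. Failures of one-step rules are known for value-to-cost
ratios~\cite{budget} and for decoupled constraints~\cite{gelbart}.

The closest statements in spirit come from other fields. Gradient
sliding~\cite{lan} minimizes a sum of convex functions while calling the
expensive oracle only as often as if the other were free. The quadratic gap
between parties with private information and an outsider is familiar from
Merkle's puzzles and their optimality~\cite{merkle}. Our proofs borrow the
exchangeability of posterior samples and the use of a near-optimal
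target~\cite{rvr14,rvr22}, Nazarov's argument for Gaussian measures of
polyhedra~\cite{nazarov,cck}, and complexity penalization~\cite{barron}.

\section{Problem definition}
Let $\X$ be a set of $K\ge2$ designs. For a grid with $r$ points per axis in $D$
dimensions, $\log K=D\log r$. The objectives $f_1,\dots,f_M$, $M\ge2$, are
independent GPs on $\X$ with known means and kernels, scaled so that
$\operatorname{Var}f_m(x)\le1$. Evaluating objective $m$ at $x$ costs $c_m$ and
returns $f_m(x)$ plus independent $\Nor(0,\sigma_m^2)$ noise, where
$\sigma_m\ge0$ is known. The weights $\lam$ of the decision maker are
independent of everything else and have a known distribution $p$ on the
standard simplex.

A \emph{policy} makes evaluations adaptively, possibly at random and without
seeing $\lam$. It stops almost surely and returns a recommendation
$\hat x_{\lam}$ for every weight vector. Its \emph{loss} is
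\[
 \max_{x\in\X}\lam\cdot\f(x)-\lam\cdot\f(\hat x_{\lam}).
\]
Its \emph{regret} is the expected loss, that is, the Bayesian regret
of~\cite{brb} averaged over the prior. It is \emph{$(\eps,\delta)$-accurate} if
the loss exceeds $\eps$ with probability at most $\delta$. We write $n_m$ for
its expected number of evaluations of objective $m$.

An \emph{assisted policy for objective $m$} is given all the other objectives
$\f_{-m}$ exactly, and evaluates only $f_m$. Policies are unassisted unless
stated otherwise. An assisted policy can simulate an unassisted one, so the
best assisted count is a lower bound on $n_m$. The problem is to find out how
closely these $M$ lower bounds can be met by one policy.

\section{Background}
\paragraph{Gaussian Conditioning}
Let $\Nor(\mu,\Sigma)$ be the current posterior of $f_m$. A \emph{batch} $W$ is
a finite, possibly empty, sequence of designs, of length $|W|$. With $+$
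denoting the pseudo-inverse, put
\[
 H_W=\Sigma(\cdot,W)\bigl(\Sigma(W,W)+\sigma_m^2I\bigr)^+,\qquad
 \Sigma_W=\Sigma-H_W\Sigma(W,\cdot).
\]
Observing $\bm y$ at $W$ gives the posterior mean $\mu+H_W(\bm y-\mu(W))$ and
covariance $\Sigma_W$, also when $W$ is chosen sequentially. For
$v\in\mathbb R^\X$ write $T_Wv=H_Wv(W)$. Given $\lam$, let $d(x,x')$ and
$d_W(x,x')$ be the standard deviations of $\lambda_m(f_m(x)-f_m(x'))$ under
$\Sigma$ and $\Sigma_W$. These are pseudometrics with $d_W\le d\le2$.

\paragraph{Cost-Weighted Multi-Objective Knowledge Gradient}
Let $\bm\mu$ be the posterior mean of $\f$, and let $\bm\mu_+$ be its value after
one more evaluation $(x,m)$. Extending~\cite{makg}, C-MOKG~\cite{brb} selects a
maximizer of
\[
 \frac1{c_m}\,\E\Bigl[\max_{x'}\lam\cdot\bm\mu_+(x')
 -\max_{x'}\lam\cdot\bm\mu(x')\Bigr],
\]
where the expectation is over $\lam\sim p$ and the new observation.

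\section{Nested Posterior Sampling}\label{sec:alg}
Consider two objectives, and let $h$ be a posterior sample of $f_2$, which we
call a \emph{fantasy}. The pair $(f_1,h)$ has the prior distribution, and its
second component is known to us. The assisted policy for objective 1 can
therefore optimize it, using real evaluations of $f_1$. We will show that about
$N_2$ such runs, or $N_2/\eps$ for the regret, reveal enough about $f_1$ to
place the evaluations of $f_2$ well.

In general, let $\A$ be a policy which is given $f_m,\dots,f_M$ and evaluates
$f_1,\dots,f_{m-1}$. A \emph{call} draws a fantasy $h\sim\Nor(\mu,\Sigma)$ of
$f_m$ and runs $\A$ from scratch with $h$ in place of $f_m$, making fresh
evaluations of the real $f_1,\dots,f_{m-1}$. We use calls to build a policy
which is given only $f_{m+1},\dots,f_M$. Starting from an assisted policy for
objective 1 and repeating this for $m=2,\dots,M$ removes all assistance.

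\subsection{Choosing the Evaluations}
The new policy runs a fixed number of rounds. A round has a sample size $k$ and
a price $\beta>0$, and consists of three steps.
\begin{enumerate}
\item Make $k$ pairs of calls, and draw a weight vector $\lam\sim p$ for each
pair. In a pair, let $h,h'$ be the fantasies and $Y,Y'$ the recommendations for
$\lam$.
\item For each batch $W$, let $\hat s(W)$ be the average over the pairs of a
score $S(W)$.
\item Evaluate $f_m$ at a batch $\widehat W$ which maximizes
$\hat s(W)-2\beta|W|$, and update $\mu$ and $\Sigma$.
\end{enumerate}
After the last round, the policy makes one more call and returns its
recommendations. We use one score for the regret and another for high
probability:
\begin{align}
 S(W)&=\lambda_m\bigl([T_W(h-\mu)](Y)-[T_W(h-\mu)](Y')\bigr),\label{eq:s1}\\
 S(W)&=\frac{d(Y,Y')^2-d_W(Y,Y')^2}{d(Y,Y')^2+\eta^2}.\label{eq:s2}
\end{align}
Here $\eta$ is the accuracy of $\A$. The first score measures how much of the
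advantage of $Y$ over $Y'$ the batch would reveal if $h$ were true. The second
is a relative reduction in variance. The parameters are specified in
Appendix~\ref{app:upper}.

\subsection{Theoretical Results}
Throughout, $0<\eps\le1/2$ and $L=\log(K/\eps)$. The objectives may be numbered
in any order. One would normally put the most expensive last.

\begin{theorem}[Product law]\label{thm:mean}
There is an absolute constant $C$ with the following property. Suppose that for
each $m$ some assisted policy for objective $m$ has regret at most $\eps$ and
makes at most $N_m$ evaluations in expectation, where $N_m\ge1$. Then there is
an unassisted policy with regret at most $(CL)^{M-1}\eps$ and
\[
 n_m\le CL^2N_m\prod_{l>m}\frac{CL^5N_l}{\eps},\qquad m=1,\dots,M.
\]
\end{theorem}

For $M=2$ and $c_2/c_1\ge L^3N_1/\eps$, the total expected cost is
$O(L^2c_2N_2)$. This is within $O(L^2)$ of the cost of the policy which receives
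$f_1$ for free. The factors $1/\eps$ are the price of controlling rare events,
as the next result shows.

\begin{theorem}[Product law in probability]\label{thm:prob}
There is a constant $C_M$, depending only on $M$, with the following property.
Let $0<\delta\le1/2$ and $Q=(L/\delta)^{C_M}$. Suppose that for each $m$ some
assisted policy for objective $m$ is $(\eps,1/Q)$-accurate and makes at most
$N_m$ evaluations in expectation, where $N_m\ge1$. Then there is a
$(Q\eps,\delta)$-accurate unassisted policy with
\[
 n_m\le Q\,N_mN_{m+1}\cdots N_M,\qquad m=1,\dots,M.
\]
\end{theorem}

Read in the other direction, Theorem~\ref{thm:prob} limits the value of
decoupling. Take two objectives with $N_1=N_2$, and suppose that
$(Q\eps,\delta)$-accuracy requires $N$ coupled evaluations in expectation. A
coupled policy can simulate a decoupled one, so $N_2\ge\sqrt{N/(2Q)}$. Even a
free objective then gives essentially no more than a quadratic saving.

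Both proofs rest on one coupling. It shows that if the queries of a good
assisted policy, run on an independent fantasy, have a low score, then the
present recommendations are already good. Otherwise a batch with a high score
exists, and the pairs of calls find a comparable one. The details are in
Appendix~\ref{app:upper}.

\section{Limits of Decoupling}
We now show that Theorem~\ref{thm:mean} is sharp. The proofs for this section
are in Appendix~\ref{app:lower}. All problems constructed there are noise-free
and have uniform $p$.

\paragraph{Trade-Off Regions}
Fix $\gamma>0$ and a sequence of problems, indexed by $n$, with $M$ fixed and
$\log K\le n^{o(1)}$. Call $\bm v\in[0,\infty]^M$ \emph{sufficient} if there are
policies with regret at most $n^{-\gamma+o(1)}$ and $n_m\le n^{v_m+o(1)}$ for
all $m$. Here $v_m=\infty$ means that $f_m$ is given. The \emph{trade-off
region} is the set of finite sufficient vectors. The \emph{assisted exponent}
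$\alpha_m$ is the infimum of the sufficient values of $v_m$ when the other
coordinates are infinite. Each ordering of the objectives has a \emph{cascade
vector},
\[
 v_m=\alpha_m+\sum_{l\text{ after }m}(\alpha_l+\gamma).
\]

\begin{theorem}[Possible trade-offs]\label{thm:region}
Let $\gamma>0$ and $\bm\alpha\in[0,\infty)^M$.
\begin{enumerate}
\item[(i)] The trade-off region of every sequence with assisted exponents
$\bm\alpha$ contains all the cascade vectors. For some such sequence, it
consists exactly of the finite vectors which dominate a cascade vector.
\item[(ii)] Let $M=2$. A set $\Gamma$ is the trade-off region of some sequence
with assisted exponents $\bm\alpha$ if and only if it is closed, upward closed,
contained in $[\alpha_1,\infty)\times[\alpha_2,\infty)$, and contains
\[
 (\alpha_1+\alpha_2+\gamma,\ \alpha_2)\quad\text{and}\quad
 (\alpha_1,\ \alpha_1+\alpha_2+\gamma).
\]
\end{enumerate}
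\end{theorem}

\paragraph{The Loss in Regret}
For two objectives, the factor $L$ in the regret bound has the right order,
even if many more evaluations are allowed.

\begin{proposition}\label{prop:log}
There are bi-objective problems with $2n$ designs in which each objective has
an assisted policy with no evaluations and regret $O(1/\log n)$, while every
unassisted policy with $n_1+n_2\le n^{1/4}$ has regret at least $1/16-o(1)$.
\end{proposition}

\paragraph{Comparison to C-MOKG}
In the problems behind Theorem~\ref{thm:region}, one objective screens designs
for another. A screening evaluation is valuable because of the evaluation which
may follow it, and a one-step rule does not see this value.

\begin{proposition}\label{prop:kg}
Fix $\gamma>0$, and let $c_1=1$ and $c_2=\sqrt n$. There are bi-objective
problems with $n+2$ designs on which regret at most $n^{-\gamma+o(1)}$ can be
reached at expected cost at most $n^{1+o(1)}$. To reach this regret, C-MOKG with
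expectation over scalarizations, started without data, computed exactly and
stopped by any rule, needs expected cost at least $n^{1.46-o(1)}$.
\end{proposition}

For comparison, evaluating both objectives everywhere costs $O(n^{1.5})$.

\section{Conclusion}
For independent Gaussian priors and linear utilities on a finite space, we have
shown that any one objective can be evaluated almost as rarely as if the others
were known. The price is a product of the assisted counts. For two objectives,
this is the only non-trivial restriction on the trade-off between exponents.

These results concern numbers of evaluations. The maximization over batches is
combinatorial, and the logarithmic factors in Theorem~\ref{thm:prob} are far too
large for practical use. An efficient version is a natural next step. Some
assumption such as independence is needed, since assistance removes the whole
problem when $f_1=f_2$. Extensions to weakly correlated objectives and nonlinear
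utilities remain open, as does a description of all trade-off regions for
$M\ge3$.

\appendix
\section{Theoretical Results}\label{app:upper}
This appendix proves Theorems~\ref{thm:mean} and~\ref{thm:prob} by analyzing one
level of the construction in Section~\ref{sec:alg}. We use a parameter
$q\ge C_0L$, where $C_0$ is a sufficiently large absolute constant. Terms of
size $O(K^2q^2e^{-q/8})$ are then at most $\eps q^{-100}$, and we call them
\emph{negligible}. Implied constants in this appendix are absolute, and
$\bar\Phi$ is the standard normal upper tail. An \emph{increment} of
$v\in\mathbb R^\X$ is a difference $v(x)-v(x')$.

\subsection{Statistical Model}\label{app:model}
Fix $m$, a policy $\A$ as in Section~\ref{sec:alg}, and an assisted policy $\B$
for objective $m$ with at most $N_m$ expected evaluations. Let $\G_j$ be
generated by $\f_{-m}$ and the whole history before round $j$, counted from
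zero. Given $\f_{-m}$, all choices depend on $f_m$ only through its observed
values. Hence $f_m\sim\Nor(\mu_j,\Sigma_j)$ given $\G_j$. We drop the index when
the round is fixed.

For a fantasy $h$, the pair $(\f_{-m},h)$ therefore has the prior distribution.
Running $\A$ or $\B$ on it with fresh randomness gives the same unconditional
loss distribution and expected counts as running it on $\f$.

For a generic pair of calls, write
\[
 g=\sum_{l\ne m}\lambda_lf_l+\lambda_mh,\qquad \rho(x)=\max g-g(x),
\]
and define $g',\rho'$ from $h'$ in the same way. Given $\G_j$ and $\lam$, the
pairs $(g,Y)$ and $(g',Y')$ are independent and identically distributed. If the
policy stops before round $j$, its loss has the distribution of $\rho(Y')$.

We also fix a hypothetical run of $\A$ on the true $\f$, with its own randomness
and noise, and let $Y^*$ be its recommendation for an independent $\lam$. Given
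$\G_j$, the triple $(f_m,\lam,Y^*)$ has the law of $(h,\lam,Y)$. It is also
conditionally independent of the calls in round $j$, and so of the selected
batch $\widehat W_j$.

\paragraph{The Coupling}
For the analysis only, run $\B$ on a third independent fantasy $h^\circ$. By
\emph{the run} we mean its queries, observations and internal randomness. Let
$W^\circ$ be its sequence of queries and $Z$ its recommendation for $\lam$. Given
$\G_j$ and the run, $h^\circ$ has law $\Nor(\mu^\circ,\Sigma_{W^\circ})$, where
$\E[\mu^\circ\mid\G_j]=\mu$.

Now observe the \emph{first} fantasy at $W^\circ$ with fresh noise $\bm\zeta$.
Put
\[
 u=T_{W^\circ}(h-\mu)+H_{W^\circ}\bm\zeta,\qquad w=h-\mu-u,\qquad
 \hat h=\mu^\circ+w,
\]
and define $\hat g,\hat\rho$ from $\hat h$. Then
\begin{equation}\label{eq:couple}
 \hat g=g-\lambda_mu+\lambda_m(\mu^\circ-\mu).
\end{equation}
Given $\G_j$, the run is independent of $h$. Conditionally on $\G_j$, $\lam$ and
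the run, we thus have $u\sim\Nor(0,\Sigma-\Sigma_{W^\circ})$ and
$w\sim\Nor(0,\Sigma_{W^\circ})$, so $\hat h$ has the same conditional law as
$h^\circ$. It follows that $\hat\rho(Z)$ is distributed as the loss of $\B$. It
also follows that, given $\G_j$ and $\lam$, the vector $\hat g$ has the law of
$g$ and is independent of $Y'$.

\subsection{Near-Maximizers of Gaussian Vectors}
The first lemma is a multiplicative form of Nazarov's
argument~\cite{nazarov,cck}.

\begin{lemma}\label{lem:shift}
Let $(Z_i)$ be finitely many jointly Gaussian standard normal variables, and let
$a_i\le\sqrt q$. For $t\ge0$,
\[
 \Prob(\exists i:Z_i>a_i-t)\le e^{2\sqrt q\,t}\,\Prob(\exists i:Z_i>a_i).
\]
\end{lemma}
\begin{proof}
Let $I$ be the least index maximizing $Z_i-a_i$. Fix $i$ and condition on the
variables $Z_l-\operatorname{Cov}(Z_l,Z_i)Z_i$, which are independent of $Z_i$.
Each $Z_i-Z_l$ is then a non-decreasing function of $Z_i$. Up to a null set,
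$\{I=i\}$ is therefore $\{Z_i>c\}$ for some $c\in[-\infty,\infty]$. The normal
hazard rate at $a\le\sqrt q$ is at most $1+a_+\le2\sqrt q$, so
\[
 \bar\Phi(\max(c,a_i-t))\le e^{2\sqrt q\,t}\,\bar\Phi(\max(c,a_i)).
\]
Take expectations and sum over $i$.\qed
\end{proof}

\begin{lemma}\label{lem:near}
Let $g$ be a Gaussian vector on $\X$ with mean $\bar g$ and variances at most
one. Put $\rho(x)=\max g-g(x)$, and let $d(x,x')$ be the standard deviation of
$g(x)-g(x')$. Let $x_0\in\X$ be fixed, and let $Y$ be any random design, which
may depend on $g$. Then
\begin{enumerate}
\item[(a)] $\E[(g-\bar g)(Y)]\le q\,\bigl(7\E\rho(x_0)+\E\rho(Y)+\eps\bigr)$;
\item[(b)] $\E\,d(Y,x_0)^2\le60\sqrt q\,\bigl(\E\rho(x_0)+\E\rho(Y)+\eps\bigr)$;
\item[(c)] $\Prob\bigl(d(Y,x_0)>q^{i+2}(\rho(x_0)+\rho(Y)+\eps)\bigr)\le q^{-i}$
for $1\le i\le8$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d(x,x_0)>0$, let $Z_x$ be the standardization of $g(x)-g(x_0)$, and put
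$a_x(y)=(\bar g(x_0)-\bar g(x)+y)/d(x,x_0)$. Thus $g(x)-g(x_0)>y$ exactly when
$Z_x>a_x(y)$.

(a) We may assume that $x_0$ maximizes $\bar g$, since this minimizes the right
side. Let $g^+=g+(g-\bar g)/q$. Then
\[
 \E\max g^+-\bar g(x_0)
 =\int_0^\infty\Prob\bigl(\exists x:(1+1/q)Z_x>a_x(y)\bigr)\,dy,
\]
and $a_x(y)\ge y/2$. If $a_x\le\sqrt q$, then $a_x/(1+1/q)\ge a_x-1/\sqrt q$. By
Lemma~\ref{lem:shift}, these designs contribute at most
$e^2\Prob(\rho(x_0)>y)$ to the integrand. The others contribute at most
$K\bar\Phi(\max(\sqrt q,y/2)/2)$, whose integral is negligible. Since
$\E\rho(x_0)=\E\max g-\bar g(x_0)$, we obtain
\[
 \E\max g^+-\E\max g\le7\E\rho(x_0)+\eps.
\]
Now use $(g-\bar g)(Y)/q\le\max g^+-\max g+\rho(Y)$.

For the remaining parts, let $V_r=\max\{g(x)-g(x_0):d(x,x_0)>r\}$, with
$\max\emptyset=-\infty$. Let $0<y\le r/(2\sqrt q)$. Apply
Lemma~\ref{lem:shift} with $t=2y/r$ to the designs with $a_x(y)\le\sqrt q$, and a
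union bound to the rest. This gives
\begin{equation}\label{eq:shift}
 \Prob(V_r>-y)\le e^{4\sqrt q\,y/r}\,\Prob(V_r>y)+K\bar\Phi(\sqrt q-1),
\end{equation}
where the last term is negligible. Always $V_r\le\rho(x_0)$, and
$V_r\ge-\rho(Y)$ whenever $d(Y,x_0)>r$.

(b) Take $y=r/(2\sqrt q)$. By \eqref{eq:shift} and Markov's inequality,
\[
 \Prob(d(Y,x_0)>r)\le\frac{2\sqrt q}{r}\bigl(\E\rho(Y)+e^2\E\rho(x_0)\bigr)
 +K\bar\Phi(\sqrt q-1).
\]
Multiply by $2r$ and integrate over $(0,2)$, noting that $8e^2<60$.

(c) On the event in question, $r<d(Y,x_0)\le2r$ for some
$r\in\{1,\frac12,\frac14,\dots\}$ with $r>\eps/2$. There are at most $q$ such
values. For this $r$ we have $|V_r|<y$, where $y=2rq^{-i-2}$. By
\eqref{eq:shift}, the probability of this is at most $16q^{-i-3/2}$ plus a
negligible term. Sum over $r$.\qed
\end{proof}

\subsection{Selecting a Batch}
Write $s(W)=\E[S(W)\mid\G_j]$. Both scores vanish for the empty batch.

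\begin{lemma}\label{lem:select}
Suppose that $s$ is bounded, and that for some $t>0$ and some $\G_j$-measurable
$\nu\ge0$,
\[
 \log\E\bigl[e^{\pm t(S(W)-s(W))}\mid\G_j\bigr]\le t^2\nu
 \quad\text{for all }W.
\]
If $k\ge\log(2K)/(t\beta)$, then $\widehat W$ exists almost surely and
\[
 \E s(\widehat W)-\beta\E|\widehat W|\ge\E s(W^\circ)-5\beta N_m-2t\E\nu.
\]
\end{lemma}
\begin{proof}
Let $\Xi=\sup_W(|\hat s(W)-s(W)|-\beta|W|)\ge0$. There are $K^i$ batches of
length $i$, so
\[
 \E[e^{kt\Xi}\mid\G_j]\le2e^{kt^2\nu}\sum_{i\ge0}K^i(2K)^{-i}=4e^{kt^2\nu}.
\]
Jensen's inequality gives $\E\Xi\le t\E\nu+\beta$. Since $\Xi$ is finite,
$\hat s(W)-2\beta|W|\to-\infty$ as $|W|\to\infty$, and a maximizer exists.
Finally,
\[
 s(\widehat W)-\beta|\widehat W|\ge\hat s(\widehat W)-2\beta|\widehat W|-\Xi
 \ge s(W^\circ)-3\beta|W^\circ|-2\Xi.
\]
Take expectations, using $\E|W^\circ|\le N_m$ and $N_m\ge1$.\qed
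\end{proof}

\subsection{The Product Law for the Regret}
In this subsection $q=C_0L$, the score is \eqref{eq:s1}, and $\A$ and $\B$ have
regret at most $\eta$, where $\eta\ge\eps$. Let $R_j=\E\rho(Y')$ be the regret of
stopping before round $j$, and let $R_\A=\E\rho(Y)$ be the regret of $\A$.

Given $\G_j$ and $\lam$, the designs $Y,Y'$ have the same law and $Y'$ is
independent of $h$. Hence
\begin{equation}\label{eq:optimism}
 R_j=R_\A+\E[\lambda_m(h-\mu_j)(Y)]=R_\A+\E[\lambda_m(f_m-\mu_j)(Y^*)].
\end{equation}
For the same reason, the second term of \eqref{eq:s1} has mean zero. Observation
noise is independent of $Y$ and $Y^*$, so
\begin{equation}\label{eq:progress}
 R_j-R_{j+1}=\E s(\widehat W_j),\qquad \E[\lambda_mu(Y)]=\E s(W^\circ).
\end{equation}

\begin{lemma}\label{lem:key1}
In every round, $\E s(W^\circ)\ge R_j/(2q)-10\eta$.
\end{lemma}
\begin{proof}
Put $\bar s=\E s(W^\circ)$. Given $\G_j$, the vector $\mu^\circ-\mu$ is centered
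and independent of $(\lam,Y)$. By \eqref{eq:couple} and \eqref{eq:progress},
$\E\hat g(Y)=\E g(Y)-\bar s$. Since $\E\max\hat g=\E\max g$,
\[
 \E\hat\rho(Y)=R_\A+\bar s\le\eta+\bar s.
\]
Apply Lemma~\ref{lem:near}(a) to $\hat g$ with $x_0=Z$, conditionally on $\G_j$,
$\lam$ and the run. The centered part of $\hat g$ is $\lambda_mw$. With
\eqref{eq:optimism}, this gives
\[
 R_j-\eta-\bar s\le\E[\lambda_mw(Y)]\le q(9\eta+\bar s).
\]
Rearranging proves the claim.\qed
\end{proof}

\begin{lemma}\label{lem:mgf}
Lemma~\ref{lem:select} applies with $t=1/(1600q^{5/2})$ and
$\E\nu\le200q^{3/2}(R_j+\eta)$.
\end{lemma}
\begin{proof}
Fix $W$ and condition on $\G_j$ and $\lam$. The covariance of $T_W(h-\mu)$ is at
most $\Sigma-\Sigma_W$, so an increment of $\lambda_mT_W(h-\mu)$ has variance at
most $d(x,x')^2$. Thus $|S(W)|\le d(Y,Y')\,\Theta$, where $\Theta$ is the largest
absolute value of at most $K^2$ centered Gaussians of variance at most one. In
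particular $s$ is bounded.

On $\{\Theta\le\sqrt q\}$ we have $t|S|\le1$ and
$S^2e^{t|S|}\le e\,q\,d(Y,Y')^2$. The complement contributes a negligible amount
to the expectation of $S^2e^{t|S|}$. The inequalities
$e^y\le1+y+y^2e^{|y|}/2$ and $\log(1+y)\le y$ now give the required bound with
\[
 \nu=\tfrac e2\,q\,\E[d(Y,Y')^2\mid\G_j]+\eps.
\]
Lemma~\ref{lem:near}(b), applied conditionally with $x_0=Y'$, gives
$\E d(Y,Y')^2\le60\sqrt q\,(R_j+2\eta)$. The bound on $\E\nu$ follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mean}]
Let $U_j=(\eta+\sqrt q)(1-\frac1{8q})^j$, and let $J$ be the first index with
$U_J<176q\eta$. Then $J\le1+8q\log(1/\eps)=O(q^2)$. Run the rounds $j<J$ with
\[
 \beta_j=\frac{U_j}{80qN_m},\qquad
 k_j=\Bigl\lceil\frac{\log(2K)}{t\beta_j}\Bigr\rceil.
\]
By \eqref{eq:progress} and Lemmas~\ref{lem:select}--\ref{lem:mgf}, for $j<J$,
\begin{align}
 R_{j+1}+\beta_j\E|\widehat W_j|
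 &\le\Bigl(1-\frac1{4q}\Bigr)R_j+11\eta+5\beta_jN_m\notag\\
 &\le\Bigl(1-\frac1{4q}\Bigr)R_j+\frac{U_j}{8q}.\label{eq:rec}
\end{align}
Equation~\eqref{eq:optimism} gives $R_0\le\eta+\sqrt{2\log K}\le U_0$. By
induction, $R_j\le U_j$ for $j\le J$. The final regret is therefore at most
$176q\eta$.

Dividing \eqref{eq:rec} by $U_{j+1}$ gives
\[
 \frac{\E|\widehat W_j|}{80qN_m}
 \le\frac{R_j}{U_j}-\frac{R_{j+1}}{U_{j+1}}+\frac1{4q}.
\]
Summing, the expected number of evaluations of $f_m$ is at most
$(80q+20J)N_m=O(L^2N_m)$.

Next, $k_j=O(1+q^{9/2}N_m/U_j)$ and $\sum_{j<J}1/U_j\le1/(22\eta)$. The number of
calls, $1+2\sum_jk_j$, is thus deterministic and $O(L^5N_m/\eps)$. By
Section~\ref{app:model}, each call has the same expected counts as $\A$.

One level therefore multiplies the regret bound by $O(L)$, and multiplies the
counts of objectives $1,\dots,m-1$ by $O(L^5N_m/\eps)$. Start with the assisted
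policy for objective 1 and $\eta=\eps$, and apply this for $m=2,\dots,M$.\qed
\end{proof}

\subsection{The Product Law in Probability}
Now let $q\ge C_0L$ be arbitrary, use the score \eqref{eq:s2}, and suppose that
$\A$ and $\B$ are $(\eta,q^{-8})$-accurate, where $\eta\ge\eps$. We make no
attempt to optimize the powers of $q$.

\begin{lemma}\label{lem:key2}
If $\E s(W^\circ)\le q^{-43}$ in round $j$, then the policy which stops before
round $j$ is $(q^8\eta,1/q)$-accurate.
\end{lemma}
\begin{proof}
Write
\begin{gather*}
 d=d(Y,Y'),\qquad \tilde\eta=q^7\eta,\qquad V=q^{-35}(d^2+\eta^2),\\
 G=\rho(Y'),\qquad \hat G=\hat\rho(Y'),\qquad \Delta=\hat g(Y)-\hat g(Y').
\end{gather*}
We must bound $G$. By Section~\ref{app:model}, $G$ and $\hat G$ have the same
distribution. Outside an event of probability $O(q^{-8})$, all of the following
hold.
\begin{enumerate}
\item The losses $\rho(Y)$, $\rho'(Y')$ and $\hat\rho(Z)$ are at most $\eta$.
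\item Every increment of $\lambda_m(h-\mu)$, $\lambda_m(h'-\mu)$ and
$\lambda_mu$ is, in absolute value, at most $\sqrt q$ times its standard
deviation given $\G_j$, $\lam$ and the run. This is a union bound.
\item $d^2-d_{W^\circ}(Y,Y')^2\le V$, by Markov's inequality and the hypothesis.
\item The increment of $\lambda_m(\mu^\circ-\mu)$ between $Y$ and $Y'$ is at
most $\sqrt{qV}$ in absolute value. Indeed, given $\G_j,\lam,Y,Y'$, it is the
final value of a martingale along the run. Its steps are conditionally Gaussian,
and their variances sum to $d^2-d_{W^\circ}(Y,Y')^2$. By the exponential
martingale bound, item 3 holds and item 4 fails with probability at most
$2e^{-q/2}$.
\item $d\le q^{10}(G+2\eta)$, by item 1 and Lemma~\ref{lem:near}(c) with
$x_0=Y'$.
\end{enumerate}
Item 1 gives $g'(Y)-g'(Y')\le\eta$. Since $g-g'=\lambda_m(h-h')$, item 2 then
gives
\begin{equation}\label{eq:Gd}
 G=\rho(Y)+g(Y)-g(Y')\le2\eta+2\sqrt q\,d.
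\end{equation}
It suffices to show that $d\le\tilde\eta$ with probability $1-O(q^{-2})$. As
$d\le2$, we may assume $\tilde\eta<2$. Then \eqref{eq:Gd} also gives $G<q/2$.

We first show that $Y$ is nearly optimal for $\hat g$. By \eqref{eq:couple} and
items 1--5,
\begin{equation}\label{eq:Delta}
 \hat G\ge\Delta\ge G-\eta-2\sqrt{qV}\ge G-2q^{-7}(G+\tilde\eta).
\end{equation}
Let $\psi(y)=\log(\tilde\eta+\min(y,q))$, which varies by at most $q$ on
$[0,\infty)$. The variable $\psi(\hat G)-\psi(G)$ has mean zero. By
\eqref{eq:Delta}, it is at least $-4q^{-7}$ with probability $1-O(q^{-8})$. Its
negative part, and hence its positive part, has expectation $O(q^{-7})$.

By Markov's inequality, $\psi(\hat G)-\psi(G)\le q^{-5}$ with probability
$1-O(q^{-2})$. If items 1--5 also hold, then
$\min(\hat G,q)\le G+2q^{-5}(G+\tilde\eta)<q$. Together with \eqref{eq:Gd} and
\eqref{eq:Delta}, this yields
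\[
 \hat\rho(Y)=\hat G-\Delta\le4q^{-5}(G+\tilde\eta)\le8q^{-9/2}(d+\tilde\eta).
\]

Apply Lemma~\ref{lem:near}(c) with $i=2$ and $x_0=Z$ to $\hat g$, conditionally
on $\G_j$, $\lam$ and the run. With probability $1-O(q^{-2})$,
\[
 d_{W^\circ}(Y,Z)\le q^4(\hat\rho(Y)+2\eta)\le9q^{-1/2}(d+\tilde\eta).
\]
Under the same conditioning, $Y$ and $Y'$ are exchangeable. So
$d_{W^\circ}(Y',Z)\le9q^{-1/2}(d+\tilde\eta)$ also holds with probability
$1-O(q^{-2})$. By item 3 and the triangle inequality,
\[
 d\le d_{W^\circ}(Y,Y')+\sqrt V\le19q^{-1/2}(d+\tilde\eta).
\]
Since $q$ is large, this implies $d\le\tilde\eta$.\qed
\end{proof}

\begin{lemma}\label{lem:pot}
Let $\Psi_j=\E\log(1+d(Y,Y')^2/\eta^2)$, computed in round $j$. Then
$0\le\Psi_j\le q$ and $\Psi_j-\Psi_{j+1}\ge\E s(\widehat W_j)$.
\end{lemma}
\begin{proof}
The bounds on $\Psi_j$ follow from $d\le2$. Define a matrix on $\X$ by
\[
 \Lambda(x,x')=\log\Bigl(1+\frac{d_{\widehat W}(x,x')^2}{\eta^2}\Bigr)
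 =\int_0^\infty\bigl(1-e^{-y\,d_{\widehat W}(x,x')^2/\eta^2}\bigr)
 \frac{e^{-y}}{y}\,dy.
\]
The pseudometric $d_{\widehat W}$ is Euclidean, and squared exponential kernels
are positive semi-definite. Hence $P\mapsto P^\top\Lambda P$ is concave on
probability vectors.

Let $P_j$ be the law of $Y^*$ given $\G_j$ and $\lam$. It is also the
conditional law of each of $Y,Y'$. Given $\G_j$, $\lam$ and $\widehat W_j$, the
matrix $\Lambda$ is fixed and $P_{j+1}$ has mean $P_j$. By Jensen's inequality,
\[
 \Psi_{j+1}=\E[P_{j+1}^\top\Lambda P_{j+1}]\le\E[P_j^\top\Lambda P_j]
 =\Psi_j+\E\log(1-S(\widehat W_j)),
\]
where the last score is computed from a fresh pair of calls in round $j$. Now
use $\log(1-S)\le-S$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:prob}]
The score lies in $[0,1]$, so by Hoeffding's lemma we may apply
Lemma~\ref{lem:select} with $\nu=1$. Take $t=q^{-44}$, $\beta=q^{-44}/N_m$ and
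$k=\lceil\log(2K)/(t\beta)\rceil\le q^{89}N_m$. Let $J$ be the first round with
$\E s(W^\circ)\le q^{-43}$. This is a deterministic number. For $j<J$,
Lemmas~\ref{lem:select} and~\ref{lem:pot} give
\[
 \Psi_j-\Psi_{j+1}\ge\beta\E|\widehat W_j|+q^{-43}-7q^{-44}
 \ge\beta\E|\widehat W_j|+q^{-44}.
\]
Thus $J\le q^{45}$, and $f_m$ is evaluated at most $q^{45}N_m$ times in
expectation. There are at most $q^{135}N_m$ calls. By Lemma~\ref{lem:key2}, the
policy is $(q^8\eta,1/q)$-accurate.

To iterate, put $q_M=C_0L/\delta$ and $q_{m-1}=q_m^8$, and use $q=q_m$ at level
$m$. If $Q\ge q_1$, every assisted policy has a small enough failure
probability. So does the policy built at level $m-1$, since
$1/q_{m-1}=q_m^{-8}$. The final failure probability is at most
$1/q_M\le\delta$. All accumulated overheads are bounded by powers of $q_M$ with
exponents depending only on $M$. As $L/\delta\ge2$, they are at most $Q$ for a
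suitable $C_M$.\qed
\end{proof}

\section{Hard Problems}\label{app:lower}
\subsection{A Screening Problem}
\begin{lemma}\label{lem:screen}
Let $\emptyset\ne S\subseteq\{1,\dots,M\}$, and let $z_m,r_m>0$ for $m\in S$
satisfy
\[
 \sum_{m\in S}r_m<\min_{m\in S}z_m+\gamma.
\]
There is a sequence of noise-free problems with uniform $p$, $\log K=O(\log n)$
and a design of known value, such that:
\begin{enumerate}
\item[(a)] no $\bm v\in[0,\infty]^M$ with $v_m<z_m$ for all $m\in S$ is
sufficient;
\item[(b)] $\bm v\ge0$ is sufficient if, for some ordering of $S$,
$v_m\ge z_m-\sum_{l\text{ before }m}r_l$ for all $m\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Choose $r_m'>r_m$ which still satisfy the hypothesis. Then
choose $\kappa\in[0,\min z_m]$ with $\gamma':=\sum r_m'-\kappa\in(0,\gamma)$.
Put $\ell=\log n$ and
\begin{gather*}
 \omega_m=z_m-\kappa,\qquad \tau_m=\omega_m+r_m',\qquad
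 \tau=\sum_{m\in S}\tau_m,\\
 a_m=\sqrt{\tau_m/\tau},\qquad T=\sqrt{2\tau\ell}.
\end{gather*}
A \emph{candidate} design is $x=(i,(j_m)_{m\in S})$, with group
$1\le i\le\lceil n^\kappa\rceil$ and $1\le j_m\le\lceil n^{\omega_m}\rceil$. Take
independent standard normals $\xi_{m,i,j}$ and write $\xi_m(x)=\xi_{m,i,j_m}$.
Set $f_m(x)=a_m\xi_m(x)$ for $m\in S$, and $f_m(x)=0$ otherwise. The sum
$F(x)=\sum_mf_m(x)$ is standard normal. There are $n^{\tau-\gamma'+o(1)}$
candidates, so
\[
 I:=\sum_x\E(F(x)-T)_+=n^{-\gamma'+o(1)}.
\]

Add $M$ deterministic \emph{anchor} designs, the $l$th having utility
$T/M+2M\ell(\lambda_l-1/M)$. This is a linear function of $\lam$ on the simplex.
With $\varrho=\max_l\lambda_l-1/M$, the best anchor has utility
$b(\lam)=T/M+2M\ell\varrho$. We have $\sum_l|\lambda_l-1/M|\le2M\varrho$. Hence
every $\bm y\in[-\ell,\ell]^M$ satisfies
\begin{equation}\label{eq:sandwich}
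 \frac{\sum_my_m-T}{M}-4M\ell\varrho\ \le\ \lam\cdot\bm y-b(\lam)\ \le\
 \frac{\sum_my_m-T}{M}.
\end{equation}
The event that some $|\xi_{m,i,j}|$ exceeds $\ell$ contributes less than any
power of $n$ to the expectations below, and we ignore it. With probability
$n^{-o(1)}$ we have $4M\ell\varrho\le1/(2M)$.

\emph{Lower bound.} For each $m$, a group has some $\xi_{m,i,j}\ge a_mT+1$ with
probability $n^{-r_m'+o(1)}$. With probability $n^{-\gamma'+o(1)}$, some group
has this for all $m\in S$, and then a candidate has $F\ge T+1$. By
\eqref{eq:sandwich},
\[
 \E[\max\lam\cdot\f-b(\lam)]\ge n^{-\gamma'-o(1)}.
\]

Call a candidate $x$ \emph{touched} if the policy observes one of the variables
$\xi_m(x)$. The event that $x$ is touched or equals $\hat x_{\lam}$ is
independent of $F(x)$. Indeed, changing these variables does not change the run
until one of them is first observed. By \eqref{eq:sandwich},
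\[
 \E[\lam\cdot\f(\hat x_{\lam})-b(\lam)]\le I\phi,
\]
where $\phi$ is the expected fraction of candidates which are touched or equal
$\hat x_{\lam}$. The regret is therefore at least
\begin{equation}\label{eq:lower}
 n^{-\gamma'-o(1)}-n^{-\gamma'+o(1)}\phi.
\end{equation}
An evaluation of $f_m$, $m\in S$, touches a fraction at most $n^{-z_m}$, and the
other objectives are deterministic. So $\phi\le\sum_{m\in S}(n_m+1)n^{-z_m}$.
Under the condition in (a), the regret is at least $n^{-\gamma'-o(1)}$.

\emph{Upper bound.} Fix a small $\theta\in(0,\gamma-\gamma')$. Go through $S$ in
the given order. For objective $m$, observe all $\xi_{m,i,j}$ in every surviving
group. Discard the group if they are all below $a_mT-\sqrt{2\theta\ell}$. For
small enough $\theta$, a group survives this step with probability at most
\[
 n^{\omega_m-(\sqrt{\tau_m}-\sqrt\theta)^2+o(1)}\le n^{-r_m+o(1)}.
\]
The expected counts are thus as in (b).

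Recommend the best design among the anchors and the surviving candidates, all of
whose values are known. By \eqref{eq:sandwich}, the loss is at most the sum of
$(F(x)-T)_+$ over discarded candidates. If $x$ is discarded and $F(x)>T$, then
$\xi_m(x)-a_mF(x)<-\sqrt{2\theta\ell}$ for some $m$. This centered Gaussian is
independent of $F(x)$ and has variance at most one. Hence the regret is at most
$MIn^{-\theta}=n^{-\gamma'-\theta+o(1)}$.

Finally, multiply all objectives by $n^{\gamma'-\gamma+\theta}\le1$. The lower
bound becomes $n^{-\gamma+\theta-o(1)}$ and the upper bound becomes
$n^{-\gamma+o(1)}$.\qed
\end{proof}

\subsection{Realizing Trade-Off Regions}
\begin{proof}[of Theorem~\ref{thm:region}]
\emph{Necessity.} Every trade-off region is upward closed. A diagonal argument
shows that it is closed and that the assisted exponents are attained. Its points
dominate $\bm\alpha$, because assisted policies can simulate unassisted ones.
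Theorem~\ref{thm:mean}, with $\eps=n^{-\gamma+o(1)}$ and $L=n^{o(1)}$, shows that
it contains the cascade vectors.

\emph{Excluding one point.} Let $\Gamma$ be a region to be realized in (i) or
(ii), and let $\bm v\in[0,\infty)^M\setminus\Gamma$. We find parameters for which
Lemma~\ref{lem:screen}(a) excludes $\bm v$, while Lemma~\ref{lem:screen}(b)
covers all of $\Gamma$. If some $v_m<\alpha_m$, take $S=\{m\}$, $z_m=\alpha_m$
and $r_m=\gamma$. So assume $\bm v\ge\bm\alpha$.

For (i), put $\chi(S)=\sum_{l\in S}(\alpha_l+\gamma)-\gamma$. Some non-empty $S$
has $v_m<\chi(S)$ for all $m\in S$. Otherwise, starting from the full set, we
could repeatedly remove an index with $v_m\ge\chi(S)$, and $\bm v$ would dominate
the cascade vector of the resulting ordering. For small $\zeta>0$ take
\[
 z_m=\chi(S)-(|S|-\tfrac12)\zeta,\qquad r_m=\alpha_m+\gamma-\zeta.
\]
These satisfy the hypothesis of the lemma, and $v_m<z_m$ on $S$. For any cascade
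vector, order $S$ as it does. Its coordinate $m\in S$ is at least
\[
 \chi(S)-\sum_{l\in S\text{ before }m}(\alpha_l+\gamma)
 \ \ge\ z_m-\sum_{l\in S\text{ before }m}r_l,
\]
so (b) applies.

For (ii), since $\Gamma$ is closed, there is $\bm z\notin\Gamma$ with $z_1>v_1$
and $z_2>v_2$. It dominates neither cascade vector, so
$\alpha_m<z_m<\alpha_1+\alpha_2+\gamma$. Take $S=\{1,2\}$, $r_1=z_2-\alpha_2$ and
$r_2=z_1-\alpha_1$. Then $r_1+r_2<\min(z_1,z_2)+\gamma$. Every point of $\Gamma$
exceeds $\bm z$ in some coordinate. It therefore dominates $(z_1,\alpha_2)$ or
$(\alpha_1,z_2)$, and (b) applies.

\emph{Combining the problems.} The excluded sets are relatively open, so
countably many of them cover $[0,\infty)^M\setminus\Gamma$. Include among them
the problem with $S=\{m\}$ and $z_m=\alpha_m$ for each $\alpha_m>0$. Enumerate
these sequences of problems, padding with deterministic problems if necessary.
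On the product of the first $J=J(n)$ design spaces, set
\[
 \f(x_1,\dots,x_J)=\frac1J\sum_{i=1}^J\f^{(i)}(x_i),
\]
with independent summands. The regret is the average of the regrets in the
summands. Each summand comes with finitely many screening policies, one per
ordering. Let $J(n)\to\infty$ so slowly that $J\le\log n$, $\log K\le\log^2n$,
and the $o(1)$ terms of these policies tend to zero uniformly over $i\le J$.

One summand can be evaluated by placing all other coordinates at designs of
known value. Running the screening policies in turn shows that every point of
$\Gamma$ is sufficient. Conversely, a policy for the sum gives a policy for any
fixed summand by simulating the others. It has the same counts and at most $J$
times the regret. So no finite point outside $\Gamma$ is sufficient.

The same simulation, applied to the problems with $S=\{m\}$, shows that the
assisted exponents are at least $\bm\alpha$. They are at most $\bm\alpha$, since
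a cascade vector with $m$ last has $m$th coordinate $\alpha_m$.\qed
\end{proof}

\subsection{The Loss in Regret and the Cost of C-MOKG}
\begin{proof}[of Proposition~\ref{prop:log}]
The maximum of $n$ independent standard normals has mean $a\sim\sqrt{2\log n}$
and variance $O(1/\log n)$; see~\cite{chatterjee}. Take two classes of $n$
designs. In class $m$, set $f_m(x)=\xi_x/a$ with independent standard normals
$\xi_x$, and set the other objective to 1. Let $V_m$ be the maximum of $f_m$ on
class $m$. It has mean 1 and standard deviation $O(1/\log n)$. The best utility
in class $m$ is $1+\lambda_m(V_m-1)$.

A policy which is given $f_m$ can recommend the best design in class $m$. Its
loss is at most $|V_1-1|+|V_2-1|$, which proves the first claim.

For an unassisted policy, the posterior mean utility of every design is at most
\[
 1-\tfrac14\min(\lambda_1,\lambda_2)
 +\sum_{\xi_x\text{ observed}}\bigl(\xi_x/a-\tfrac34\bigr)_+.
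\]
Each newly observed variable is standard normal given the past. The sum thus has
expectation at most $n^{1/4}n^{-9/16+o(1)}=o(1)$. Since
$\E\min(\lambda_1,\lambda_2)=1/4$ and the expected optimal utility is at least 1,
the regret is at least $1/16-o(1)$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:kg}]
Use the construction in Lemma~\ref{lem:screen} with $S=\{1,2\}$,
$z_m=\kappa=1$, $r_m=1/2$ and $r_m'=(1+\gamma')/2$, where $\gamma'=\gamma/2$.
There are $n$ independent candidates, $a_m=1/\sqrt2$ and $\tau=1+\gamma'$. By
part (b), the vector $(1,1/2)$ is sufficient. This gives the cost $n^{1+o(1)}$.

The final rescaling does not change the choices of C-MOKG, so we omit it. With
probability $1-O(n^{-\gamma'})$, all $|\xi_m(x)|$ and all $F(x)$ are at most $T$.
On this event, \eqref{eq:sandwich} shows that an anchor maximizes the posterior
mean utility at all times and for all $\lam$. The knowledge gradient of $(x,m)$,
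before division by cost, is then $\E(\lam\cdot\bm\mu_+(x)-b(\lam))_+$.

By \eqref{eq:sandwich}, this equals $n^{-2\tau+o(1)}$ for either objective at an
untouched candidate. So candidates are always first touched through the cheap
objective. Suppose that $\xi_1(x)\ge0.2\sqrt{2\ell}$ has been observed and
$\xi_2(x)$ has not. By \eqref{eq:sandwich} again, the cost-weighted value of
$(x,2)$ is at least
\[
 n^{-1/2-(\sqrt{2\tau}-0.2)^2-o(1)}\ \ge\ n^{-2\tau+0.02}
\]
for large $n$, since $0.4\sqrt2-0.04-0.5>0.025$. C-MOKG therefore evaluates $f_2$
at every such candidate before it touches a new one.

By \eqref{eq:lower}, reaching the target regret requires touching $n^{1-o(1)}$
candidates in expectation. There are only $n$, so with probability $n^{-o(1)}$
the policy touches at least $k+1$ of them, for a deterministic $k=n^{1-o(1)}$. In
the unstopped run, the values of $\xi_1$ at successively touched candidates are
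independent standard normals. By a Chernoff bound, at least $n^{0.96-o(1)}$ of
the first $k$ exceed $0.2\sqrt{2\ell}$, except with probability smaller than any
power of $n$.

Both exceptional events have probability $O(n^{-\gamma'})$. With probability
$n^{-o(1)}$, the policy thus makes at least $n^{0.96-o(1)}$ evaluations of cost
$\sqrt n$. Its expected cost is at least $n^{1.46-o(1)}$.\qed
\end{proof}

\end{document}
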